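# Arbitrary dynamics from a single Gaussian population in finite, strongly coupled low-rank networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean-field theory predicts that a low-rank recurrent network made of one zero-mean Gaussian population has at most two stable fixed points when its overlap eigenvalues are real and distinct. For a strong isotropic overlap it predicts a sphere of fixed points. We determine how far a sampled network of $N$ tanh units, with fixed rank $R\ge2$ and coupling strength $\sigma\ge1$, can depart from this picture. If the noise in the loadings is of order $\sigma$ in every direction, the number of fixed points is, in probability, at most of order $\min(\sigma,N)^{(R-1)/2}$. An isotropic population attains this order when $\sigma$ and $N/\sigma$ are large, and does so with arbitrary dynamics. For odd $R$, with probability close to one, the untrained network contains order $\sigma^{(R-1)/2}$ slow, attracting, approximate copies of any prescribed $(R-1)$-dimensional dynamical system. For even $R$ the same happens with a limiting probability strictly between zero and one, and otherwise there is no non-zero fixed point. Finally, for isotropic noise, a diagonal overlap with relative eigenvalue gaps of order $\eta\to0$, and $1\ll\sigma\ll N$, the mean-field count of two holds with probability tending to one if and only if $N\eta^2/\sigma\to\infty$.

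## 1 Introduction

Many theories of neural computation describe a circuit through the dynamics of a few collective variables. In low-rank recurrent networks this description is exact, and for large networks with Gaussian connectivity patterns the collective dynamics depend only on a few covariances (Mastrogiuseppe and Ostojic, 2018).

Beiran et al. (2021) used this framework to separate the role of the rank from that of the number of Gaussian populations. They showed that many populations can approximate any dynamical system, whereas one zero-mean population can do very little. With real, distinct overlap eigenvalues it has at most two stable fixed points (see also Schuessler et al., 2020). With an isotropic overlap it has a continuous attractor, which was reported to break into a handful of fixed points at finite size. This contrast is one motivation for studying population structure in trained networks (Dubreuil et al., 2022).

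These restrictions are derived by sending $N\to\infty$ before analysing the dynamics. Here we ask what replaces them in the sampled network. We keep the single zero-mean population, the independent sampling and the tanh transfer function, and we use no input and no training.

We prove three results at fixed rank.

1. If the noise in the loadings is comparable to the coupling $\sigma$ in every direction, the network has at most order $\min(\sigma,N)^{(R-1)/2}$ fixed points, in probability.
2. For $1\ll\sigma\ll N$, an isotropic population contains that many approximate copies of any given $(R-1)$-dimensional system. The probability tends to one for odd $R$ and to a positive constant for even $R$.
3. In the same regime, splitting the eigenvalues by a small relative amount $\eta$ restores the mean-field count precisely when $N\eta^2\gg\sigma$.

Within this class, the sharp bound on the number of stable fixed points of one population is therefore of order $N^{(R-1)/2}$.

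## 2 Model class: single-population networks of finite size

We consider the network
$$\dot x_i=-x_i+\sum_{j=1}^N J_{ij}\phi(x_j),\qquad J_{ij}=\frac{m_i\cdot n_j}{N},\qquad \phi=\tanh .$$
The rank $R\ge2$ is fixed, and we write $d=R-1$. The loadings are
$$n_i=\sigma w_i,\qquad w_i=Am_i+B\xi_i, \tag{1}$$
where all $m_i,\xi_i$ are independent standard Gaussian vectors in $\mathbb R^R$. Every non-degenerate zero-mean Gaussian population has this form in suitable collective coordinates. The covariance of $n$ with $m$, which is the expected overlap matrix, is $\sigma A$. The term $\sigma B\xi_i$ is the noise in the loadings.

The subspace $x_i=m_i\cdot\kappa$ is invariant, and activity orthogonal to it decays at rate one. It therefore suffices to study
$$\dot\kappa=F(\kappa):=-\kappa+\frac{\sigma}{N}\sum_{i=1}^N w_i\,\phi(m_i\cdot\kappa). \tag{2}$$
We denote by $\mathcal N$ the number of non-zero fixed points of (2).

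**Mean field and fluctuations.** Write $\kappa=ru$ with $u$ on the unit sphere $S$, and let $P_u=I-uu^T$. For a standard Gaussian $z$, set
$$g(r)=\mathbb E\,\phi'(rz),\qquad \gamma(r)=r g(r)=\mathbb E[z\phi(rz)].$$
The gain $g$ decreases from $1$ to $0$. The function $\gamma$ increases to $\sqrt{2/\pi}$, with $\gamma'(r)=O(r^{-3})$. Then
$$F(ru)=-ru+\sigma\gamma(r)Au+\frac{\sigma}{\sqrt N}Z(ru), \tag{3}$$
where
$$Z(\kappa)=\frac1{\sqrt N}\sum_i\big(w_i\phi(m_i\cdot\kappa)-\mathbb E[w\phi(m\cdot\kappa)]\big).$$
Mean-field theory drops $Z$. For $A=I$ and $\sigma>1$, it gives a sphere of fixed points whose radius $\rho$ solves $\sigma g(\rho)=1$. For large $\sigma$, $\rho\sim\sigma\sqrt{2/\pi}$.

**Copies of a dynamical system.** A *target* is a $C^1$ vector field $G$ on the closed unit ball $\mathbb B\subset\mathbb R^d$ that points strictly inward on the boundary. Any smooth field given near a compact set can be rescaled and extended to a target.

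A *$\delta$-copy* of $G$ is a $C^1$ embedded disc $\iota:\mathbb B\to\mathbb R^R\setminus\{0\}$ with three properties.

- The disc is forward invariant and normally attracting: transverse perturbations decay exponentially, and faster than tangential ones.
- The network dynamics on it are $\dot y=v\,\widetilde G(y)$, where $\|\widetilde G-G\|_{C^1}\le\delta$ and $v=\sigma/\sqrt{\rho N}$.
- The variable $y$ can be read out linearly: $\|E^T\iota-\mathrm{id}\|_{C^1}\le\delta$ for some $R\times d$ matrix $E$ with orthonormal columns.

Let $K(G,\delta)$ be the largest number of disjoint $\delta$-copies. For small $\delta$, every hyperbolic attractor of $G$ persists in each copy as an attractor of the network. This includes sinks, stable limit cycles and hyperbolic chaotic attractors. Each copy contains a fixed point, so $K\le\mathcal N$. Probabilities of lower bounds on $K$ may be read as inner probabilities.

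## 3 Limits on the number of fixed points

The first result makes no assumption on the eigenvalues or eigenvectors of the overlap.

**Theorem 1.** *For every $a_0\ge1$ and $\epsilon>0$ there is $C=C(R,a_0,\epsilon)$ such that, whenever $\|A\|,\|B\|,\|B^{-1}\|\le a_0$, $\sigma\ge1$ and $N\ge C$,*
$$\mathbb P\big(\mathcal N\le C\min(\sigma,N)^{d/2}\big)\ge1-\epsilon .$$

The proof is in Appendix A. At a given coupling, adding neurons cannot make the typical number of fixed points diverge. This agrees with the small counts seen in simulations at moderate coupling.

## 4 Dynamics in networks with degenerate eigenvalues

We now take the isotropic population $A=I$, $B=bI$, with $b>0$ fixed.

**Theorem 2.** *There is a number $p=p(R,b)\in(0,1]$, equal to $1$ if and only if $R$ is odd, with the following property. For every target $G$ and all $\delta,\epsilon>0$ there is $C$ such that, whenever $C\le\sigma\le N/C$,*
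$$\mathbb P\big(K(G,\delta)\ge\sigma^{d/2}/C\big)\ge p-\epsilon,\qquad \mathbb P(\mathcal N\ge1)\le p+\epsilon .$$

The proof is in Appendices B–D. The distribution of the loadings carries no information about $G$. The target only determines how large $\sigma$ and $N/\sigma$ must be. Outside an event of probability $2\epsilon$, a network with even one non-zero fixed point contains order $\sigma^{d/2}$ copies of $G$.

Taking $\sigma=N/C$ and $G(y)=-y$ shows that the exponent in Theorem 1 is optimal, even for stable fixed points.

**Corollary.** *For every $\epsilon>0$ there is $c>0$ such that, for all large $N$, some isotropic population has at least $cN^{(R-1)/2}$ stable fixed points with probability at least $p-\epsilon$.*

**Mechanism.** The following picture is informal. Along the mean-field sphere the flow is driven only by $Z$. At strong coupling, turning $u$ by an angle $\theta\gg1/\rho$ flips a fraction of order $\theta$ of the neurons, so $Z$ changes by order $\sqrt\theta$. The drift is thus as rough as Brownian motion, down to the angle $1/\rho$ at which it becomes smooth.

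There are order $\rho^d$ patches of that size. In a fraction $\rho^{-d/2}$ of them, the drift is no larger than its own variation across the patch. Each such patch carries a random smooth vector field, which has a positive chance of resembling $G$.

The difficulty is that these patches are strongly clustered, so their normalized number stays random in the limit. We identify the limit as a local time and prove that it is positive whenever the limiting drift has a zero. For odd $R$ the hairy ball theorem supplies that zero.

## 5 Dynamics in networks with distinct eigenvalues

We next split the eigenvalues. Fix $b>0$ and a diagonal matrix $\Lambda$ with entries $\Lambda_1<\dots<\Lambda_R=0$, and take
$$A=I+\eta\Lambda,\qquad B=bI. \tag{4}$$
For small $\eta>0$ and large $\sigma$, mean-field theory gives $2R$ non-zero fixed points, two of which are stable.

**Theorem 3.** *Consider a sequence of networks (4) with $\sigma\to\infty$, $\sigma/N\to0$ and $0<\eta\to0$.*

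*(a) If $N\eta^2/\sigma\to\infty$, then with probability tending to one there are exactly $2R$ non-zero fixed points, and exactly two fixed points are stable.*

*(b) If $N\eta^2=O(\sigma)$, put*
$$\nu=\Big(\frac{\sigma}{1+N\eta^2}\Big)^{d/2}.$$
*Then $\mathcal N/\nu$ is bounded in probability. For every target $G$ and $\delta>0$, there is $c>0$ such that $\liminf\mathbb P\big(K(G,\delta)\ge c\nu\big)>0$.*

*In particular, the probability of having exactly two stable fixed points tends to one if and only if $N\eta^2/\sigma\to\infty$.*

The proof is in Appendix E. As an example, take $\eta=1/\sigma$, so that the overlap eigenvalues are $\sigma+\Lambda_j$. The sampled overlap matrix differs from its mean by order $\sigma/\sqrt N$, so its eigenvalues and eigenvectors are accurate once $N\gg\sigma^2$. The number of stable fixed points becomes reliable only when $N\gg\sigma^3$.

## 6 Discussion

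Our results are consistent with the mean-field analysis of Beiran et al. (2021) and identify a boundary of its validity. Beyond that boundary, sampling noise in a single population gives a form of universal approximation. It costs one dimension, and the copies are small and slow. Each occupies a region of size one on a sphere of radius of order $\sigma$, and evolves on the time scale $\sqrt{N/\sigma}$.

Finite-size drift on ring attractors was observed by Mastrogiuseppe and Ostojic (2018). Ságodi et al. (2024) explained the survival of the ring by normal hyperbolicity, and showed sampled low-rank rings with 4, 8 or 12 fixed points or with a limit cycle. Bovier et al. (1999) proved that a limiting Gaussian process breaks the circular symmetry of a Hopfield model with two Gaussian patterns. For piecewise-linear units with arbitrary weights, Pals et al. (2024) bound the search for fixed points by order $N^R$ linear systems. Fyodorov (2016) computed the mean number of equilibria of smooth Gaussian fields on spheres. We are not aware of earlier matching upper and lower bounds for sampled low-rank networks.

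Several ideas in the proofs are borrowed. Counting a prescribed local pattern in a random field follows Nazarov and Sodin (2016), whose method Enciso et al. (2023) extended to invariant sets of random Beltrami fields. Those works use ergodicity, which is not available for our clustered zeros. The approximation of local times by level sets of smoothed fields goes back to Wschebor (1985); see Berzin et al. (2022). The use of independent frequency bands to find good scales follows Talagrand (1995).

Some questions remain open. Our constants are not explicit, and for a complicated target they are likely to be very large. We do not treat growing rank or singular $B$, and we give no lower bound for $\sigma\gg N$. The lower bound in Theorem 3(b) is proved only with probability bounded away from zero.

## References

Azaïs, J.-M. and Wschebor, M. (2009). *Level Sets and Extrema of Random Processes and Fields*. Wiley.

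Beiran, M., Dubreuil, A., Valente, A., Mastrogiuseppe, F., and Ostojic, S. (2021). Shaping dynamics with multiple populations in low-rank recurrent networks. *Neural Computation*, 33:1572–1615. arXiv:2007.02062.

Berzin, C., Latour, A., and León, J. (2022). Kac-Rice formula: A contemporary overview of the main results and applications. arXiv:2205.08742.

Bovier, A., van Enter, A. C. D., and Niederhauser, B. (1999). Stochastic symmetry-breaking in a Gaussian Hopfield model. *Journal of Statistical Physics*, 95:181–213.

Dubreuil, A., Valente, A., Beiran, M., Mastrogiuseppe, F., and Ostojic, S. (2022). The role of population structure in computations through neural dynamics. *Nature Neuroscience*, 25:783–794.

Enciso, A., Peralta-Salas, D., and Romaniega, Á. (2023). Beltrami fields exhibit knots and chaos almost surely. *Forum of Mathematics, Sigma*, 11. arXiv:2006.15033.

Fenichel, N. (1971). Persistence and smoothness of invariant manifolds for flows. *Indiana University Mathematics Journal*, 21:193–226.

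Fyodorov, Y. V. (2016). Topology trivialization transition in random non-gradient autonomous ODEs on a sphere. *Journal of Statistical Mechanics*, 124003.

Hirsch, M. W., Pugh, C. C., and Shub, M. (1977). *Invariant Manifolds*. Springer.

Mastrogiuseppe, F. and Ostojic, S. (2018). Linking connectivity, dynamics, and computations in low-rank recurrent neural networks. *Neuron*, 99:609–623.

Nazarov, F. and Sodin, M. (2016). Asymptotic laws for the spatial distribution and the number of connected components of zero sets of Gaussian random functions. *Journal of Mathematical Physics, Analysis, Geometry*, 12:205–278.

Pals, M., Sağtekin, A. E., Pei, F., Gloeckler, M., and Macke, J. H. (2024). Inferring stochastic low-rank recurrent neural networks from neural data. arXiv:2406.16749.

Ságodi, Á., Martín-Sánchez, G., Sokół, P., and Park, I. M. (2024). Back to the continuous attractor. arXiv:2408.00109.

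Schuessler, F., Dubreuil, A., Mastrogiuseppe, F., Ostojic, S., and Barak, O. (2020). Dynamics of random recurrent networks with correlated low-rank structure. *Physical Review Research*, 2:013111.

Talagrand, M. (1995). Hausdorff measure of trajectories of multiparameter fractional Brownian motion. *Annals of Probability*, 23:767–775.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Wschebor, M. (1985). *Surfaces aléatoires*. Springer.

# Appendices

The positive constants $c,C$ may change from line to line but never depend on $N,\sigma,\eta$. We write $\|\cdot\|_q$ for the $L^q(\mathbb P)$ norm and $\Rightarrow$ for convergence in law. The measures on $S$ and $SO(R)$ have total mass one. "Given $m$" means conditionally on all the $m_i$. We use four standard results.

**(T1) Kac–Rice formula** (Azaïs and Wschebor, 2009, Theorems 6.2, 6.4 and Proposition 6.5). Let $\Phi$ be a smooth Gaussian field from an open subset of $\mathbb R^R$ to $\mathbb R^R$, non-degenerate at each point. For a Borel set $\Omega$ and a bounded continuous $f\ge0$,
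$$\mathbb E\sum_{x\in\Omega,\ \Phi(x)=0}f(D\Phi(x))=\int_\Omega\mathbb E\big[f(D\Phi)\,|\det D\Phi|\ \big|\ \Phi(x)=0\big]\,p_{\Phi(x)}(0)\,dx .$$

**(T2) Rosenthal's inequality.** If the $\zeta_i$ are i.i.d., $\mathbb E|\zeta|^q\le C_q a^q\theta$ for all $q\ge1$, and $N\theta\ge1/2$, then
$$\Big\|N^{-1/2}\sum_i(\zeta_i-\mathbb E\zeta)\Big\|_q\le C_q'a\sqrt\theta,\qquad \Big\|N^{-1}\sum_i\zeta_i\Big\|_q\le C_q'a\theta .$$

**(T3) Donsker classes** (van der Vaart and Wellner, 1996, Chapters 2.5–2.7). The empirical process of a pointwise measurable VC-subgraph class with a square-integrable envelope converges in law in the uniform norm, and is asymptotically equicontinuous in $L^2$. The same holds for a square-integrable class that is Lipschitz in a bounded Euclidean parameter, with a square-integrable Lipschitz constant. The first statement applies to a coordinate of $(m,\xi)$ multiplied by $\phi(m\cdot\kappa)$ or by $\operatorname{sgn}(m\cdot u)$.

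**(T4) Persistence** (Fenichel, 1971; Hirsch et al., 1977). A compact, boundaryless, normally attracting invariant manifold persists under $C^1$-small perturbations of the vector field. The perturbed manifold is $C^1$-close to the original and is normally attracting.

## A Upper bound on the number of fixed points

We prove Theorem 1.

**Localization.** Put $z_i=m_i\cdot u$, $\psi_r(z)=\phi(rz)/\gamma(r)$ and $\lambda(r)=1/(\sigma g(r))$. Note that $\lambda'>0$. The non-zero fixed points are the zeros of
$$\Phi(r,u)=\frac{F(ru)}{\sigma\gamma(r)}=-\lambda u+\frac1N\sum_iw_i\psi_r(z_i)=\Pi+\frac{\bar Z}{\sqrt N}, \tag{5}$$
where $\Pi=(A-\lambda(r))u$ and $\bar Z=Z/\gamma$.

The supremum of $|\bar Z|$ is tight, uniformly in $A$ and $B$. This follows from the first part of (T3) for $r\ge1$ and from the second part for $r\le1$. Choose $M$ so that $\sup|\bar Z|\le M$ with probability at least $1-\epsilon/2$. On that event all zeros lie in the deterministic set
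$$\Omega=\{(r,u):|\Pi|\le M/\sqrt N\}.$$
For $N\ge M^2$, $\lambda$ is bounded on $\Omega$, so $r=\sigma\gamma\lambda\le C\sigma$ there. By Markov's inequality it suffices to show that the expected number of zeros in $\Omega$ is at most $C\min(\sigma,N)^{d/2}$.

**Conditioning.** Given $m$, the field $\Phi$ is Gaussian with pointwise covariance $N^{-1}\Xi\,BB^T$, where $\Xi=N^{-1}\sum_i\psi_r(z_i)^2$. It is non-degenerate everywhere because the $m_i$ span $\mathbb R^R$. Its density is at most $CN^{R/2}\Xi^{-R/2}$.

We have $|\phi(z)|\le|\psi_r(z)|\le C(1+|z|)$. The arithmetic–geometric mean inequality and Jensen's inequality give, for $N\ge4k$,
$$\mathbb E\,\Xi^{-k}\le\big(\mathbb E|\phi(z)|^{-2k/N}\big)^N\le\big(\mathbb E|\phi(z)|^{-1/2}\big)^{4k}<\infty. \tag{6}$$

By Gaussian regression, conditioning on $\Phi(r,u)=0$ amounts to replacing $w_i$ with
$$\tilde w_i=w_i-\psi_r(z_i)\Phi(r,u)/\Xi .$$
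The conditioned Jacobian therefore has the law of $D\Pi+\mathcal E$, where
$$\mathcal E=N^{-1/2}D\bar Z-\Phi\,\frac1{N\Xi}\sum_i\psi_r(z_i)\,D[\psi_r(z_i)].$$
On $\Omega$ we have $\|\Phi\|_q\le C/\sqrt N$. We apply (T1) given $m$, and then average over $m$.

**The region $r\le N$.** For any fixed polynomial $\pi(m,\xi)$, the exponential decay of $\phi'$ gives
$$\mathbb E|\pi\,\partial_u\psi_r(m\cdot u)|^q\le C(1+r)^{q-1},\qquad \mathbb E|\pi\,\partial_r\psi_r(m\cdot u)|^q\le C(1+r)^{-q-1}.$$
By (6) and (T2) with $\theta=1/(1+r)$, the tangential and radial columns of $\mathcal E$ satisfy
$$\|\mathcal E_u\|_q\le CN^{-1/2}(1+r)^{1/2},\qquad \|\mathcal E_r\|_q\le CN^{-1/2}(1+r)^{-3/2}. \tag{7}$$

Use $(1+r)^{-1/2}$ as the radial coordinate, and stereographic coordinates on each of two hemispheres. These coordinates range over a bounded set. In them, the radial column of $\mathcal E$ is $O(N^{-1/2})$ in $L^q$. Each of the $d$ other columns is $O(N^{-1/2}\min(\sigma,N)^{1/2})$.

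Every $k\times k$ minor of $D\Pi$ satisfies
$$\int_\Omega|\text{minor}|\le CN^{-k/2}. \tag{8}$$
To see this, freeze the other $R-k$ coordinates and apply the area formula. The $k$ chosen components of $\Pi$ take values in a cube of side $2M/\sqrt N$. Each value has at most $3^k$ regular preimages by Bézout's theorem. Indeed, after clearing denominators, the equations have degree at most three in $\lambda$ and the stereographic coordinates, and $\lambda$ is a diffeomorphic function of the radial coordinate.

Expand $\det(D\Pi+\mathcal E)$ into products of complementary minors. By (6)–(8) and Hölder's inequality, the expected number of zeros in this region is at most
$$CN^{R/2}\sum_{k=0}^RN^{-k/2}\,N^{-(R-k)/2}\min(\sigma,N)^{d/2}\le C\min(\sigma,N)^{d/2}.$$

**The region $r>N$.** This region is empty unless $N\le C\sigma$. Here we apply (T1) to $F(\kappa)$ itself. Its conditional density is at most $C(\sqrt N/\sigma)^R\Xi^{-R/2}$, and its conditioned Jacobian is
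$$-I+\frac\sigma N\sum_i\phi'(rz_i)\,\tilde w_im_i^T .$$
The Cauchy–Binet formula bounds the absolute value of the determinant by
$$\sum_{|\mathcal I|\le R}\Big(\frac\sigma N\Big)^{|\mathcal I|}\Big|\bigwedge_{i\in\mathcal I}m_i\Big|\prod_{i\in\mathcal I}\phi'(rz_i)|\tilde w_i| ,$$
where $\mathcal I$ runs over sets of neurons.

Fix the neurons in $\mathcal I$, apply (6) to the others, and use $|\Phi|\le C+CN^{-1}\sum_j|w_j|$. The conditional mean of $\Xi^{-R/2}\prod_{\mathcal I}|\tilde w_i|$ is then at most $C\prod_{\mathcal I}(1+|w_i|)^R$. Averaging over each neuron in $\mathcal I$ contributes a factor $C/r$. When $|\mathcal I|=R$ there is one more factor $1/r$, because
$$\Big|\bigwedge_{\mathcal I} m_i\Big|\le\sum_{i\in\mathcal I}|z_i|\prod_{j\in\mathcal I\setminus\{i\}}|m_j| .$$
Since $r\le C\sigma$, we obtain
$$\mathbb E\big[\Xi^{-R/2}|\det|\big]\le C\big[(\sigma/r)^d+\sigma^Rr^{-R-1}\big].$$

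For large $r$ we have $\lambda'\ge c/\sigma$. Hence, for each $u$, the admissible radii lie in an interval of length $C\sigma/\sqrt N$. The volume element is proportional to $r^d\,dr\,du$, so the expected number of zeros is at most
$$CN^{R/2}\iint_{\Omega,\ r>N}(\sigma^{-1}+r^{-2})\,dr\,du\le CN^{R/2}(N^{-1/2}+N^{-1})\le CN^{d/2}.\qquad\blacksquare$$

## B From local fluctuations to copies

In Appendices B–E we consider sequences of networks (4) with $\sigma\to\infty$, $\sigma/N\to0$ and $\eta\to0$. Put $\omega=\eta\sqrt N$ and $\widetilde Z(ru)=Z(ru)+\omega\gamma(r)\Lambda u$, so that
$$F(ru)=(\sigma\gamma(r)-r)u+\sigma N^{-1/2}\widetilde Z(ru).$$

A *frame* is a matrix $O=(E\,|\,u)\in SO(R)$ with last column $u$. We treat two cases.

- **Case I.** $\eta=0$, and $O$ is arbitrary.
- **Case II.** $\omega\to\infty$ and $\omega^2=O(\rho)$. The point $u$ lies in the cap $\mathcal C$ of radius $1/\omega$ about $e_R$, and $O=O(u)$ is a fixed smooth choice of frame with $O(e_R)=I$.

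In both cases $|\omega\Lambda u|\le C$.

On $Q=[-\tfrac12,\tfrac12]\times[-2,2]^d$ define local coordinates
$$\kappa_O(s,y)=\rho(1+s)u(y),\qquad u(y)=\sqrt{1-|y|^2/\rho^2}\,u+Ey/\rho .$$
The drift at the centre of the patch, and its rescaled variation, are
$$X_O=E^T\widetilde Z(\rho u),\qquad \Delta_O=\sqrt\rho\;O^T\big[\widetilde Z\circ\kappa_O-\widetilde Z(\rho u)\big].$$
The function $\Delta_O$ lies in the space $C^1_0$ of functions in $C^1(Q;\mathbb R^R)$ that vanish at the origin.

By approximation we may assume that $G$ is a polynomial. For a small $\delta'>0$, depending on $G$ and $\delta$, set
$$\Psi(a,\Delta)=\big(\delta'-\|(a,0)+\Delta-(G(y),0)\|_{C^1(Q)}\big)_+,\qquad \Theta_O=\rho^{d/2}\,\Psi(\sqrt\rho X_O,\Delta_O).$$
The function $\Psi$ is bounded and Lipschitz on $\mathbb R^d\times C_0^1$, and it vanishes unless $|a|\le C$.

**Lemma 1.** *With probability tending to one, $K(G,\delta)\ge c\rho^{d/2}\int\Theta_O$. The integral is over $O\in SO(R)$ in Case I and over $u\in\mathcal C$ in Case II.*

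*Proof.* Work on the event $\sup|Z|\le\rho^{1/4}$, whose probability tends to one by (T3). In the coordinates $(s,y)$ the dynamics are exactly
$$\dot s=\frac{\gamma(\rho(1+s))}{\gamma(\rho)}-(1+s)+\frac{\sigma}{\rho\sqrt N}\,u(y)\cdot\widetilde Z,$$
$$\dot y=\frac{v\sqrt\rho}{1+s}\Big(E^T-\frac{y\,u(y)^T}{\rho}\Big)\widetilde Z .$$
Suppose that $\Theta_O>0$. Then $\|\widetilde Z\circ\kappa_O\|_{C^1}\le C\rho^{1/4}$, and $\sqrt\rho E^T\widetilde Z\circ\kappa_O$ is within $\delta'$ of $G$ in $C^1(Q)$. Hence
$$\dot s=-s+o(1),\qquad \dot y=\frac{v}{1+s}\big(G(y)+e(s,y)\big),\qquad \|e\|_{C^1}\le2\delta',$$
where the $o(1)$ is in $C^1(Q)$ and is uniform in $O$.

Cut off every term except $-s$ outside $y\in[-\frac32,\frac32]^d$, and regard $[-2,2]^d$ as a torus. Since $v\to0$, the result is a $C^1$-small perturbation of $\dot s=-s$, $\dot y=0$. By (T4) it has a normally attracting invariant graph $s=f(y)$ with $\|f\|_{C^1}=o(1)$.

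Set $\iota(y)=\kappa_O(f(y),y)$ for $y\in\mathbb B$. Then $E^T\iota(y)=(1+f(y))y$, and the reduced field is
$$\widetilde G(y)=\frac{G(y)+e(f(y),y)}{1+f(y)} .$$
For small $\delta'$, this field points inward on $\partial\mathbb B$ and is within $\delta$ of $G$. Thus $\iota$ is a $\delta$-copy, lying within an angle $2/\rho$ of $u$.

Let $U$ be the set of $u$ that admit a frame with $\Theta_O>0$. Its measure satisfies $|U|\ge c\rho^{-d/2}\int\Theta_O$. A maximal $5/\rho$-separated subset of $U$ has at least $c\rho^d|U|$ points, and the corresponding copies are disjoint. ∎

**Lemma 2.** *The centred field $\Delta_O-\mathbb E\Delta_O$ converges in law in $C_0^1$ to a Gaussian field $Y$. The law of $Y$ does not depend on the frames, and its support is all of $C^1_0$.*

*The convergence holds jointly with that of the centred vector $\mathbb E[X_O\mid m]-\mathbb EX_O$, whose Gaussian limit is independent of $Y$. In Case I, for fixed frames with $u\ne\pm u'$, the limits of $\Delta_O$, of $\Delta_{O'}$ and of the pair of conditional means are mutually independent.*

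*Proof.* The centred field is $\sqrt{\rho/N}\sum_i(\zeta_i-\mathbb E\zeta)$, where
$$\zeta=O^Tw\,\big[\phi(m\cdot\kappa_O)-\phi(\rho m\cdot u)\big].$$
Write $t=\rho\,m\cdot u$ and $\bar m=E^Tm$. Then
$$m\cdot\kappa_O=(1+s)\big(t\sqrt{1-|y|^2/\rho^2}+\bar m\cdot y\big).$$
All derivatives of $\phi$ decay exponentially, so the $C^k(Q)$ norm of the bracket in $\zeta$ is at most
$$e_u(m)=C_k\exp(-c\rho|m\cdot u|+C|m|).$$
This envelope satisfies
$$\mathbb E\big[(1+|w|)^qe_u^q\big]\le C/\rho\qquad(q\ge1). \tag{9}$$

Every Sobolev norm of the centred field therefore has a bounded second moment, which gives tightness in $C^1$. The sum of the fourth moments of the summands is $O(\rho/N)\to0$, so Lyapunov's central limit theorem applies.

Let $\ell$ be a continuous linear functional on $C_0^1$. Changing variables from $m\cdot u$ to $t$ and using dominated convergence gives the limiting variance
$$\operatorname{Var}\ell(Y)=\frac1{\sqrt{2\pi}}\int_{\mathbb R}\mathbb E\Big[\ell\Big(\big((\bar m,0)+b\xi\big)\chi_{t,\bar m}\Big)^2\Big]dt,$$
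where $\chi_{t,\bar m}(s,y)=\phi\big((1+s)(t+\bar m\cdot y)\big)-\phi(t)$.

By (9), the covariance with a conditional mean is $O(\rho^{-1/2})$. For fixed $u\ne\pm u'$ we have $\mathbb E[|w|^2e_ue_{u'}]=O(\rho^{-2})$, so the covariance between $\Delta_O$ and $\Delta_{O'}$ is $O(\rho^{-1})$. This proves the independence statements.

The support of a centred Gaussian measure is the common kernel of its zero-variance functionals. Suppose that $\operatorname{Var}\ell(Y)=0$. Since $b>0$, each component $\ell_k$ annihilates every $\chi_{t,\bar m}$. Hence the functional $f\mapsto\ell_k(f-f(0))$ on $C^1(Q)$ annihilates every function $\phi((1+s)(t+\bar m\cdot y))$.

Differentiate in $(t,\bar m)$ at zero. All odd derivatives of $\tanh$ at zero are non-zero, so the functional annihilates $(1+s)^jy^\alpha$ for every multi-index $\alpha$ and every odd $j\ge|\alpha|$. For fixed $\alpha$, these powers of $1+s$ span a fixed power of $1+s$ times all polynomials in $(1+s)^2$. That space is dense in $C^1[-\frac12,\frac12]$. The functional thus annihilates all polynomials in $(s,y)$, and $\ell=0$. ∎

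## C Moments of the number of copies

**A determinant bound.** Suppose that two vectors in $\mathbb R^R$ are jointly Gaussian with covariance $H\otimes I_R$, where $H$ is $2\times2$. Project them onto two $d$-dimensional subspaces. The covariance $\Sigma$ of the projected pair satisfies
$$\det\Sigma\ge(\det H)^d. \tag{10}$$
Indeed, the first projection has covariance $H_{11}I_d$. Even after conditioning on the whole first vector, the second has covariance $(\det H/H_{11})I_d$.

Below, $\theta\in(0,\pi/2]$ is the angle between the lines spanned by $u$ and $u'$. The function $\theta^{-d/2}$ is integrable on $S\times S$.

**Lemma 3.** *If $f_1,f_2\ge0$ satisfy $\int f_j\le C$ and $\sup f_j\le C\rho^{d/2}$, then*
$$\mathbb E\big[f_1(X_O)f_2(X_{O'})\big]\le C\theta^{-d/2}.$$

*Proof.* Let $H$ be $N^{-1}$ times the Gram matrix of the vectors $(\phi(\rho m_i\cdot u))_i$ and $(\phi(\rho m_i\cdot u'))_i$. Given $m$, the pair $(\widetilde Z(\rho u),\widetilde Z(\rho u'))$ is Gaussian with covariance $b^2H\otimes I_R$.

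For any event $\mathcal B$ determined by $m$, (6) gives
$$\mathbb E\big[f_1f_2\mathbf 1_{\mathcal B}\big]\le C\rho^{d/2}\,\mathbb E\big[H_{11}^{-d/2}\mathbf 1_{\mathcal B}\big]\le C\rho^{d/2}\,\mathbb P(\mathcal B)^{1/2}. \tag{11}$$
This settles the case $\theta<1/\rho$.

Let $\theta\ge1/\rho$. Changing the sign of $u'$ does not affect $\det H$, so we may write $m\cdot u=z$ and $m\cdot u'=z\cos\theta+z'\sin\theta$. Consider two types of neuron.

- Those with $z,z'\ge1$ have probability $c$. Both of their rates are at least $\phi(1)$.
- Those with $z\in[\theta,2\theta]$ and $z'\le-5$ have probability at least $c\theta$. Their first rate is at least $\phi(1)$ and their second is at most $-\phi(1)$.

By Chernoff's bound, there are at least $cN$ neurons of the first type and $cN\theta$ of the second, outside an event $\mathcal B$ of probability at most $2e^{-cN\theta}$. In the Cauchy–Binet expansion of $\det H$, each pair of different types contributes at least $c/N^2$. So $\det H\ge c\theta$ outside $\mathcal B$, and by (10) the conditional density of $(X_O,X_{O'})$ is then at most $C\theta^{-d/2}$.

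By (11) and $\rho\le N$, the contribution of $\mathcal B$ is at most
$$C\rho^{d/2}e^{-cN\theta}\le C\theta^{-d/2}(N\theta)^{-d}. \tag{12}$$
Since $N\theta\ge1$, the lemma follows. ∎

**The limiting drift.** In Case I put $V_N(u)=P_uZ(\rho u)$. By (T3), $V_N\Rightarrow V$ in the uniform norm. Here $V$ is the continuous centred Gaussian tangent field with covariance
$$\mathbb E\big[V(u)V(u')^T\big]=P_u\,\mathbb E\big[ww^T\operatorname{sgn}(m\cdot u)\operatorname{sgn}(m\cdot u')\big]P_{u'},\qquad w=m+b\xi .$$

Let $p_{O,O'}$ be the density of $(E^TV(u),E'^TV(u'))$. The two signs have correlation $\pm(1-2\theta/\pi)$. Applying (10) to the independent $\xi$-part of $V$ gives $p_{O,O'}\le C\theta^{-d/2}$.

Let $\varphi_t(x)=(2\pi t)^{-d/2}e^{-|x|^2/2t}$ and $L_t=\int_S\varphi_t(V(u))\,du$. By dominated convergence,
$$\mathbb E[L_tL_{t'}]\to\iint p_{O,O'}(0,0)\,dO\,dO'\qquad\text{as }t,t'\to0 .$$
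Hence $L_t$ converges in $L^2$. Its limit $L$ is the local time of $V$ at zero, and $\mathbb EL=(2\pi(1+b^2))^{-d/2}>0$.

**Lemma 4.** *In Case I, $\int\Theta_O\,dO\Rightarrow c_\Psi L$, where $c_\Psi=\int_{\mathbb R^d}\mathbb E\,\Psi(a,Y)\,da>0$. In Case II, $\liminf\,\inf_{u\in\mathcal C}\mathbb E\,\Theta_{O(u)}>0$.*

*Proof.* The constant $c_\Psi$ is positive because $Y$ has full support.

*Case I.* Fix two frames with $u\ne\pm u'$, and write $X=(X_O,X_{O'})$ and $\Delta=(\Delta_O,\Delta_{O'})$. Given $m$, the vector $X$ is Gaussian with some mean $\mu$ and covariance $\Sigma$. The matrix $\Sigma$ converges in probability to a positive definite limit. By Hoeffding's inequality, $\|\Sigma^{-1}\|\le C$ outside an event of probability $Ce^{-cN}$. We may discard that event, since $\Theta_O\Theta_{O'}\le CN^d$.

Put $\Gamma=\operatorname{Cov}(\Delta,X\mid m)\Sigma^{-1}$. Given $m$, the field $\Delta-\Gamma X$ is independent of $X$. By (9),
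$$\|\Gamma\|_{C^1}\le C\sqrt\rho\,N^{-1}\sum_i\big(e_u(m_i)+e_{u'}(m_i)\big)\to0\quad\text{in probability.}$$
For $\mathbf a=(a,a')\in\mathbb R^{2d}$, let $\Delta^{\mathbf a}=\Delta+\Gamma(\mathbf a/\sqrt\rho-X)$. Integrating over the value of $X$ gives
$$\mathbb E[\Theta_O\Theta_{O'}]=\mathbb E\int\Psi(a,\Delta^{\mathbf a}_O)\,\Psi(a',\Delta^{\mathbf a}_{O'})\;p_{X\mid m}(\mathbf a/\sqrt\rho)\,d\mathbf a+o(1).$$
The integrand is bounded and has bounded support. Also $\Delta^{\mathbf a}-\Delta\to0$ in probability, and $p_{X\mid m}$ depends on $m$ only through $(\mu,\Sigma)$. Averaging the limiting conditional density over the limit of $\mu$ gives $p_{O,O'}$. Lemma 2 therefore yields
$$\mathbb E[\Theta_O\Theta_{O'}]\to c_\Psi^2\,p_{O,O'}(0,0).$$

The same computation applies if one or both factors $\Theta$ are replaced by $c_\Psi\varphi_t$ of the corresponding $X$, without rescaling that variable. In the limit, the corresponding argument of $p_{O,O'}$ is then averaged against $\varphi_t$.

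By Lemma 3, all these limits may be integrated over the two frames. Letting $t\to0$ afterwards, by dominated convergence, we obtain
$$\lim_{t\to0}\lim_{N\to\infty}\mathbb E\Big(\int\Theta_O\,dO-c_\Psi\int_S\varphi_t(V_N(u))\,du\Big)^2=0 .$$
For fixed $t$ the second integral converges in law to $L_t$, and $L_t\to L$. This proves the first claim.

*Case II.* Take any sequence of points $u\in\mathcal C$. The mean $\mathbb EX_O$ is bounded. Since $\gamma'(r)=O(r^{-3})$ and $\omega^2=O(\rho)$,
$$\mathbb E\Delta_O(s,y)=\frac{\omega}{\sqrt\rho}\sqrt{\frac2\pi}\;O^T\Lambda Ey+o(1)\quad\text{in }C^1 .$$
Along a subsequence both means converge, say to $x_*$ and $\Delta_*$. The regression argument above, with a single frame, gives
$$\mathbb E\,\Theta_O\to\varphi_{1+b^2}(x_*)\int\mathbb E\,\Psi(a,Y+\Delta_*)\,da .$$
This is positive because $Y$ has full support. Every sequence has such a subsequence, which proves the second claim. ∎

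## D Positivity of the local time

**Lemma 5.** *Almost surely, $L>0$ if and only if $V$ has a zero. The probability $p$ of this event is positive, and it equals one if and only if $R$ is odd.*

*Proof.* If $V$ has no zero, then $L=0$ by compactness. We prove the converse in three steps.

*Step 1: independent scales.* Expand $\operatorname{sgn}=\sum_{j\text{ odd}}c_jh_j$ in orthonormal Hermite polynomials. Since $\sum_jc_j^2x^j=\frac2\pi\arcsin x$, we have $c_j^2\asymp j^{-3/2}$ for odd $j$.

Let $\mathcal W$ be the isonormal Gaussian process over $L^2$ of the law of $(m,\xi)$. We may realize $V$ as $\sum_jc_jV_j$, where
$$V_j(u)=\mathcal W\big(P_uw\,h_j(m\cdot u)\big)=\frac{\nabla_S\,\mathcal W(h_{j+1}(m\cdot u))}{\sqrt{j+1}}+bP_u\mathcal W\big(\xi\,h_j(m\cdot u)\big). \tag{13}$$
The function $P_uw\,h_j(m\cdot u)$ lies in the Wiener chaos of order $j+1$. The fields $V_j$ are therefore independent, and $V_j(u)$ has covariance $(1+b^2)P_u$.

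The two $\mathcal W$-fields on the right of (13) have covariances $(u\cdot u')^{j+1}$ and $(u\cdot u')^jI_R$. In an analytic chart, $u(x)\cdot u(x')=1+O(|x-x'|^2)$. These kernels thus stay bounded under complex displacements of size $c/\sqrt j$ from the diagonal. Cauchy's estimates give $\mathbb E|D^lV_j|^2\le C_lj^l$.

Write $\mathcal C(u,\varrho)$ for the cap of radius $\varrho$ about $u$, and set
$$U_k=\sum_{4^k\le j<4^{k+1}}c_jV_j,\qquad T_k(u)=2^{k/2}\sup_{\mathcal C(u,2^{-k})}\big(|U_k|+2^{-k}|DU_k|\big).$$
Define $T_k^+$ in the same way with a cap of twice the radius. We have $\mathbb E|D^lU_k|^2\le C_l2^{-k}4^{kl}$. Sobolev's inequality on the rescaled cap gives $\mathbb ET_k^+(u)\le C$. Gaussian concentration then gives $\mathbb E\,e^{T_k^+(u)}\le C$, uniformly in $k$ and $u$.

*Step 2: every zero has infinitely many good scales.* Take a $2^{-n}$-net of $S$ with at most $C2^{nd}$ points. By independence, the probability that $\sum_{k\le n}T_k^+>Mn$ at some net point is at most $C2^{nd}C^{n+1}e^{-Mn}$. This is summable in $n$ for a large constant $M$.

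For $k\le n$, the cap $\mathcal C(u,2^{-k})$ lies in the doubled cap about the nearest net point. By the Borel–Cantelli lemma, almost surely,
$$\sup_{u\in S}\sum_{k\le n}T_k(u)\le Mn\quad\text{for all large }n. \tag{14}$$
In particular, $\sum_kU_k$ converges uniformly.

Let $V^{<k}=\sum_{l<k}U_l$, and suppose that $V(u)=0$. For $u'\in\mathcal C(u,2^{-k})$,
$$|V^{<k}(u')|\le\sum_{l<k}|U_l(u')-U_l(u)|+\sum_{l\ge k}|U_l(u)|\le2^{-k/2}\tau_k,$$
where $\tau_k=\sum_l2^{-|k-l|/2}T_l(u)$. By (14), for all large $n$,
$$\sum_{k\le n}\tau_k\le C\sum_{l\le n}T_l(u)+C\sum_{l>n}2^{-(l-n)/2}Ml\le M'n,$$
with a deterministic constant $M'$. Hence $\tau_k\le2M'$ for infinitely many $k$.

Let $\mathcal G_k$ be the event that $|V^{<k}|\le2M'2^{-k/2}$ on some cap of radius $2^{-k}$. It belongs to the $\sigma$-field $\mathcal F_k$ generated by $U_0,\dots,U_{k-1}$. We have shown that, almost surely, if $V$ has a zero then $\mathcal G_k$ occurs infinitely often.

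*Step 3: a good scale gives a fixed chance of positive local time.* Let $k\ge1$ and $\varrho=2^{-k}$. Condition on $\mathcal F_k$, assume $\mathcal G_k$, and fix a cap that witnesses it. For $t\le\varrho$, let $L_t'\le L_t$ be the integral of $\varphi_t(V)$ over this cap.

The independent remainder $V-V^{<k}$ has pointwise covariance $(1+b^2)a_kP_u$, where $a_k=\sum_{j\ge4^k}c_j^2\asymp\varrho$. Therefore
$$\mathbb E[L_t'\mid\mathcal F_k]\ge c\varrho^{d}\varrho^{-d/2}=c\varrho^{d/2}.$$

At two points separated by an angle $\theta\le2\varrho$, the $\xi$-part of the remainder has, before projection, covariance $b^2H\otimes I_R$. Here $H_{11}=H_{22}=a_k$, $H_{12}\ge0$, and
$$a_k-H_{12}\ge\sum_{j\ge4/\theta^2}c_j^2(1-\cos^j\theta)\ge c\theta .$$
So $\det H\ge c\varrho\theta$. By (10) the conditional two-point density is at most $C(\varrho\theta)^{-d/2}$. Integrating twice over the cap gives
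$$\mathbb E\big[L_t'^2\mid\mathcal F_k\big]\le C\varrho^d .$$

By the Paley–Zygmund inequality, $\mathbb P(L_t\ge c\varrho^{d/2}\mid\mathcal F_k)\ge c$ on $\mathcal G_k$, with $c$ independent of $k$ and $t$. Let $t\to0$ along a sequence on which $L_t\to L$ almost surely. The reverse Fatou lemma gives
$$\mathbb P(L>0\mid\mathcal F_k)\ge c\quad\text{on }\mathcal G_k .$$
By Lévy's zero–one law, the left side converges almost surely to $\mathbf 1_{\{L>0\}}$. Together with Step 2, this shows that $L>0$ almost surely on the event that $V$ has a zero.

*The value of $p$.* We have $p>0$ because $\mathbb EL>0$. If $R$ is odd, every continuous tangent field on $S$ has a zero, so $p=1$.

Suppose that $R$ is even. By (13), $V(u)=c_1bP_uWu+V'(u)$, where $W$ is a matrix of independent standard Gaussians and $V'$ is continuous and independent of $W$. Choose $T$ with $\mathbb P(\sup|V'|\le T)>0$, and let $J_0$ be an orthogonal antisymmetric matrix. With positive probability we have both $\sup|V'|\le T$ and $\|c_1bW-(T+2)J_0\|\le1$. Then $|V|\ge1$ everywhere, so $p<1$. ∎

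**Proof of Theorem 2.** Take any sequence with $\sigma\to\infty$ and $\sigma/N\to0$. By Lemmas 1, 4 and 5, for any positive numbers $\epsilon_N\to0$,
$$\liminf\mathbb P\big(K(G,\delta)\ge\epsilon_N\sigma^{d/2}\big)\ge\mathbb P(L>0)=p. \tag{15}$$

For the other bound, let $ru$ be a non-zero fixed point. By (5), $P_uZ(ru)=0$ and $|1-\lambda(r)|\le\sup|\bar Z|/\sqrt N$. With probability tending to one, the second relation forces $r\ge c\sigma$. Asymptotic equicontinuity in (T3) gives
$$\sup_{r\ge c\sigma,\ u\in S}|Z(ru)-Z(\rho u)|\to0\quad\text{in probability.}$$
Since $V_N\Rightarrow V$, it follows that
$$\limsup\mathbb P(\mathcal N\ge1)\le\mathbb P(\min|V|=0)=p. \tag{16}$$

If the theorem failed for every $C=1,2,\dots$, the counterexamples would form a sequence contradicting (15) or (16). ∎

## E Networks with distinct eigenvalues

We prove Theorem 3. Each claim can be checked along subsequences, so we may assume that $\omega=\eta\sqrt N$ either is bounded or tends to infinity.

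**Bounded $\omega$.** The upper bound in (b) follows from Theorem 1. Let $\mathbb P_\eta$ be the law of the loadings. The relative entropy of $\mathbb P_0$ with respect to $\mathbb P_\eta$ is $\omega^2\operatorname{tr}\Lambda^2/(2b^2)\le C$. Hence every event $\mathcal A$ satisfies
$$\mathbb P_0(\mathcal A)\log\frac1{\mathbb P_\eta(\mathcal A)}\le C+\log2 .$$
The lower bound in (b) now follows from Theorem 2.

From here on $\omega\to\infty$.

**Upper bound in (b).** Fix $M$ as in Appendix A. On $\Omega$ we have $|(\omega\Lambda-\sqrt N(\lambda-1))u|\le M$. Because the $\Lambda_j$ are distinct, every point of $\Omega$ can be written, for some $j$ and some sign, as
$$\lambda=1+\eta\Lambda_j+\frac{\alpha}{\sqrt N},\qquad u=\pm\sqrt{1-|x|^2/\omega^2}\;e_j+\frac x\omega,\qquad x\perp e_j,$$
with $(\alpha,x)$ in a ball of fixed radius. These $2R$ balls describe disjoint sets for large $N$. They lie inside the set $\Omega$ defined with a larger constant, and on them $r\asymp\sigma$ and $\lambda'\asymp1/\sigma$. Estimate (7) therefore applies.

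In these coordinates $\sqrt N\,\Pi=(\Lambda-\Lambda_j)x-\alpha u$. This converges in $C^1$ to the invertible linear map
$$\mathcal L(\alpha,x)=(\Lambda-\Lambda_j)x\mp\alpha e_j .$$
The conditional density of $\sqrt N\Phi$ is at most $C\Xi^{-R/2}$. By (7), its conditioned Jacobian differs from that of $\sqrt N\Pi$ by $O(\sqrt\sigma/\omega)$ in each $x$-column and by $O((N\sigma)^{-1/2})$ in the $\alpha$-column, in every $L^q$.

By (T1), the expected number of zeros in the balls is at most $C(1+\sqrt\sigma/\omega)^d$. When $\omega^2=O(\sigma)$, this is at most $C\nu$. Since $M$ is arbitrary, $\mathcal N/\nu$ is bounded in probability.

**Proof of (a).** Now $\sqrt\sigma/\omega\to0$. Fix a small $\epsilon'>0$ and apply (T1) with the weight
$$f=\min\big(1,\|D(\sqrt N\Phi)-\mathcal L\|/\epsilon'\big).$$
By the preceding estimates the expected weighted count tends to zero. So, with probability tending to one, the Jacobian at every zero in the balls is within $\epsilon'$ of $\mathcal L$. Each such zero is non-degenerate and has the same index as $\mathcal L$.

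Take the radius of the balls large enough that $|\mathcal L|>M+1$ on their boundaries. On the event $\sup|\bar Z|\le M$, the map $\sqrt N\Phi$ then has the same degree as $\mathcal L$. Each ball therefore contains exactly one zero, and $\mathcal N=2R$.

To determine stability, write (2) in the same coordinates:
$$\dot\alpha=\sigma\gamma\lambda'\;u\cdot\sqrt N\Phi,\qquad \dot x=\frac\eta\lambda\,P_{e_j}P_u\sqrt N\Phi .$$
Here $\sigma\gamma\lambda'\to1$, $\lambda\to1$ and $u\to\pm e_j$. At the zero, the linearization is thus
$$\begin{pmatrix}1&0\\0&\eta I_d\end{pmatrix}\left[\begin{pmatrix}-1&0\\0&(\Lambda-\Lambda_j)|_{e_j^\perp}\end{pmatrix}+O(\epsilon')+o(1)\right].$$
For small $\epsilon'$ this matrix is strictly diagonally dominant by rows. By Gershgorin's theorem it is stable for $j=R$, and it has an eigenvalue with positive real part for $j<R$.

The origin is unstable with probability tending to one, since $\sigma^{-1}DF(0)\to I$ in probability. As $M$ is arbitrary, (a) follows.

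**Lower bound in (b).** We are in Case II. We claim that, for $u,u'\in\mathcal C$ at angle $\theta$,
$$\mathbb E[\Theta_O\Theta_{O'}]\le C\theta^{-d/2}(1+\omega^2\theta)^{-d}. \tag{17}$$
By Lemma 3 we may assume that $\omega^2\theta\ge C_0$ for a large constant $C_0$. Since $\omega^2=O(\rho)$, this implies $\theta\ge1/\rho$.

Let $W=X_{O'}-X_O$. Because $\Lambda e_R=0$, the derivative of $u\mapsto E(u)^T\Lambda u$ at $e_R$ is $\operatorname{diag}(\Lambda_1,\dots,\Lambda_d)$, which is invertible. Hence $|\mathbb EW|\ge c\omega\theta$.

The vector $W-\mathbb EW$ is a normalized centred sum of independent copies of
$$\zeta=E'^Tw\,\phi(\rho m\cdot u')-E^Tw\,\phi(\rho m\cdot u).$$
We have $\mathbb E|\zeta|^q\le C\theta$. Indeed, $\|E'-E\|\le C\theta$, replacing $\phi(\rho\,\cdot)$ by the sign costs $O(1/\rho)$, and the two signs differ only on a double wedge of angle $\theta$. Put $T=\mathbb E[\,|W-\mathbb EW|^2\mid m\,]$. By (T2) and Jensen's inequality, $\mathbb ET^d\le C\theta^d$.

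Where $\Theta_O\Theta_{O'}\ne0$, we have $|X_O|,|X_{O'}|\le C/\sqrt\rho$. At such values, $|W|\le C\sqrt\theta\le|\mathbb EW|/2$ if $C_0$ is large. The exponential factor in the conditional Gaussian density of $(X_O,X_{O'})$ is then at most
$$C\big(T/|\mathbb EW|^2\big)^d .$$
This is trivial if $T\ge|\mathbb EW|^2/16$. Otherwise the value of $W$ is at distance at least $|\mathbb EW|/4$ from its conditional mean, and its conditional covariance has trace at most $T$. The factor is then at most $\exp(-|\mathbb EW|^2/32T)$.

Outside the event $\mathcal B$ of Lemma 3, the prefactor of the density is at most $C\theta^{-d/2}$. Averaging over $m$ gives a contribution of at most $C\theta^{-d/2}(\omega^2\theta)^{-d}$. The contribution of $\mathcal B$ obeys the same bound, by (12) and $\omega^2\le N$. This proves (17).

Let $\mathcal Y=\omega^d\int_{\mathcal C}\Theta_{O(u)}\,du$. Lemma 4 gives $\mathbb E\mathcal Y\ge c$, and (17) gives
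$$\mathbb E\mathcal Y^2\le C\omega^{d}\int_0^\infty\theta^{d/2-1}(1+\omega^2\theta)^{-d}\,d\theta\le C .$$
By the Paley–Zygmund inequality, $\mathcal Y\ge c$ with probability bounded away from zero. Lemma 1 then gives $K(G,\delta)\ge c\rho^{d/2}\omega^{-d}\ge c\nu$ with probability bounded away from zero. This proves (b).

Finally, if $N\eta^2/\sigma$ does not tend to infinity, apply (b) along a subsequence to a target with three hyperbolic sinks. The network then has at least three stable fixed points with probability bounded away from zero. Together with (a), this proves the last statement of Theorem 3. ∎
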